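\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\bx{\mathbf{x}} \def\bu{\mathbf{u}} \def\bv{\mathbf{v}}
\def\bw{\mathbf{w}} \def\bz{\mathbf{z}} \def\be{\mathbf{e}}
\def\bg{\mathbf{g}} \def\bh{\mathbf{h}}
\def\bA{\mathbf{A}} \def\bB{\mathbf{B}} \def\bE{\mathbf{E}}
\def\bH{\mathbf{H}} \def\bI{\mathbf{I}}
\allowdisplaybreaks

\begin{document}

\title{A Damped-Oscillator Proof of Convergence for Distributed Nonconvex Optimization with Locally-Bounded Compressors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short and self-contained proof of a theorem of Wang, Liwang, Hong, Johansson, and Yi: on smooth nonconvex problems, $T$ iterations of their distributed algorithm attain an $\mathcal{O}(1/\sqrt{T})$ rate with any locally-bounded compressor, such as a 1-bit compressor or a saturating quantizer. We eliminate the dual variable, which turns the algorithm into a damped oscillator forced by the compression error. One expansion of the energy of this oscillator and one induction then prove the theorem, with the same stepsize, the same dependence on the network size and the dimension, and a larger range of gains. The other four convergence theorems of that work follow from the same energy inequality. Moreover, the proof shows that their $\mathcal{O}(1/T^{2/3})$ rate needs no uncompressed communication round.
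\end{abstract}

\begin{IEEEkeywords}
Communication compression, distributed nonconvex optimization, Lyapunov function, 1-bit, saturation.
\end{IEEEkeywords}

\section{Introduction}

Many tasks in learning, estimation, and control require a network of $n\ge2$ agents to solve
\begin{align}\label{eq:prob}
\min_{x\in\mathbb{R}^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{align}
where the possibly nonconvex function $f_i$ is known only to agent $i$. When $d$ is large, the messages between agents have to be compressed.

Much of the literature assumes an error bound that holds for every input of the compressor; see, e.g., \cite{koloskova,cedef}. A 1-bit compressor with a fixed level, or a saturating quantizer, is accurate only on a ball. The analysis must then also show that the input never leaves this ball. For such compressors, linear convergence was obtained under strong convexity in \cite{zhang} and under the Polyak--\L{}ojasiewicz (P--L) condition in \cite{yi23,xu}. Wang et al.~\cite{wang} removed both conditions. Their main result \cite[Theorem~1]{wang} is an $\mathcal{O}(1/\sqrt T)$ rate for all locally-bounded compressors and all smooth costs with $f$ bounded below.

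The proof in \cite{wang} is the only one of which we are aware. It builds on the Lyapunov analysis of \cite{yi22,yi23}, which compares the dual variable with a moving target in a norm given by a generalized inverse of the Laplacian. As a result, (i) four Lyapunov components are expanded in four separate lemmas, (ii) the motion of the target has to be tracked through the dual and cross terms, and (iii) more than twenty auxiliary constants are carried into two inductions. This paper shows that these steps can be avoided. Table~\ref{tab} compares the two proofs.

\begin{table}[ht]
\centering
\caption{Two analyses of the same algorithm with locally-bounded compressors.}
\label{tab}
\begin{tabular}{lll}
\toprule
 & Wang et al.~\cite{wang} & This paper\\
\midrule
State & Primal and dual variables & Position and velocity\\
Generalized inverse of the Laplacian & Used & Not used\\
One-step inequality & Four component lemmas, then combined & One expansion\\
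Local region guarantee & Two inductions & One induction\\
Conditions on the gains & Five lower bounds & Two, implied by those five\\
Start for the $\mathcal{O}(T^{-2/3})$ rate & Uncompressed round or common initial point & Arbitrary\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Main Contributions}

\begin{enumerate}[label=(\roman*)]
\item We replace the dual variable by the velocity of the primal variable. The gradients then enter the dynamics only through their increments, which smoothness bounds directly, and the cross terms that involve the Laplacian cancel exactly in the energy balance (Lemma~\ref{lem:energy}).
\item We keep the compressor input in its local region by one induction (Lemma~\ref{lem:local}). Substituting the parameters gives \cite[Theorem~1]{wang} at full strength (Theorem~\ref{thm:main} and Remark~\ref{rem:compare}). These two lemmas and this substitution are the entire proof.
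\item A second substitution gives the $\mathcal{O}(1/T^{2/3})$ rate with or without an uncompressed round (Theorem~\ref{thm:fast}). The results of \cite{wang} for the P--L setting and for globally-bounded compressors also follow from Lemma~\ref{lem:energy} (Theorems~\ref{thm:pl} and~\ref{thm:global}).
\end{enumerate}

The ingredients have clear precedents. The algorithm, the form of the scaling sequence, and the plan of controlling the accumulated compression error inside an induction are due to \cite{wang}. Inductive proofs that a scaled quantizer does not saturate appear earlier in \cite{li,yi23}. Viewing the primal--dual flow of \cite{wangelia} as a mass--spring--damper network is known in the convex setting \cite{yu}. Using the squared velocity as a Lyapunov function is Krasovskii's method, applied to primal--dual dynamics in \cite{feijer}, and adding a position--velocity cross term to an energy is a textbook device \cite[Ch.~4]{khalil}. The closest nonconvex argument we know is that of Hong \cite{hong} for exact communication, whose potential adds the squared step and the constraint violation to the augmented Lagrangian. Our function contains no dual variable, is nonnegative by inspection, and bounds the current velocity. The last property is what a local compressor requires.

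\subsection{Organization and Notations}

Section~\ref{sec:prob} states the assumptions, and Section~\ref{sec:alg} recalls the algorithm and rewrites it as an oscillator. Section~\ref{sec:conv} contains the analysis and the results, and Section~\ref{sec:concl} concludes. Deferred proofs are in the appendix. No result of the cited papers is used in any proof.

\textbf{Notations:} We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|x\|_M^2=\langle x,Mx\rangle$. For $p\in[1,\infty]$, set $\hat d=\max\{1,d^{1/p-1/2}\}$ and $\tilde d=\max\{1,d^{1/2-1/p}\}$, so that $\|x\|_p\le\hat d\|x\|$ and $\|x\|\le\tilde d\|x\|_p$ on $\mathbb{R}^d$. Bold vectors stack the vectors of all agents; for example, $\bx_k$ stacks $x_{1,k},\dots,x_{n,k}$. The average iterate is $\bar x_k=\frac1n\sum_i x_{i,k}$. The matrices $\bH=\frac1n\mathbf{1}_n\mathbf{1}_n^\top\otimes\bI_d$ and $\bE=\bI_{nd}-\bH$ are complementary orthogonal projections. Progress is measured by
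\[
\mathcal{R}_T=\frac1T\sum_{k=0}^{T-1}\Big(\|\nabla f(\bar x_k)\|^2+\frac1n\sum_{i=1}^n\|x_{i,k}-\bar x_k\|^2\Big).
\]

\section{Problem Formulation}\label{sec:prob}

The setting is that of \cite{wang}.

\subsection{Compressor Classes}

In both definitions, $\mathcal{C}:\mathbb{R}^d\to\mathbb{R}^d$, $r>0$, $C>0$, and $\delta\in(0,1]$.

\begin{definition}\label{def:local}
$\mathcal{C}$ is locally-bounded if, for some $p\in[1,\infty]$,
\[
\|\mathcal{C}(x)/r-x\|_p\le C(1-\delta)\quad\text{whenever }\|x\|_p\le C.
\]
\end{definition}

\begin{definition}\label{def:global}
A possibly random $\mathcal{C}$, drawn independently at each use, is globally-bounded if
\[
\mathbb{E}\|\mathcal{C}(x)/r-x\|^2\le(1-\delta)\|x\|^2+C\quad\text{for all }x\in\mathbb{R}^d.
\]
\end{definition}

For instance, sending $\pm C/2$ according to the sign of each coordinate meets Definition~\ref{def:local} with $p=\infty$, $r=1$, and $\delta=1/2$.

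\subsection{Network and Cost Functions}

\begin{assumption}\label{as:graph}
The agents communicate over a connected, undirected, weighted graph.
\end{assumption}

Let $L$ be the Laplacian of this graph, $\rho(L)$ its largest eigenvalue, and $\rho_2(L)$ its smallest positive eigenvalue.

\begin{assumption}\label{as:smooth}
Every $\nabla f_i$ is $\ell$-Lipschitz, where $\ell>0$.
\end{assumption}

\begin{assumption}\label{as:inf}
The infimum $f^*$ of $f$ is finite.
\end{assumption}

The next two assumptions are imposed only where stated.

\begin{assumption}\label{as:low}
Some number $f_{\rm low}\le f^*$ is available.
\end{assumption}

\begin{assumption}[P--L condition]\label{as:pl}
For some $\nu>0$ and all $x$, $\|\nabla f(x)\|^2\ge2\nu(f(x)-f^*)$.
\end{assumption}

\section{Compression Algorithm}\label{sec:alg}

\subsection{Algorithm Description}

The algorithm of \cite{wang} uses a stepsize $\alpha>0$, gains $\beta,\gamma>0$, a parameter $\omega\in(0,1/r]$, and scaling factors $s_k>0$. From arbitrary $x_{i,0}$ and $v_{i,0}=\hat x_{i,-1}=0$, it iterates
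\begin{subequations}\label{eq:alg}
\begin{align}
q_{i,k}&=\mathcal{C}\big((x_{i,k}-\hat x_{i,k-1})/s_k\big),\qquad
\hat x_{i,k}=\hat x_{i,k-1}+\omega s_kq_{i,k},\label{eq:alg-q}\\
x_{i,k+1}&=x_{i,k}-\alpha\Big(\beta\sum\nolimits_jL_{ij}\hat x_{j,k}+\gamma v_{i,k}+g_{i,k}\Big),\label{eq:alg-x}\\
v_{i,k+1}&=v_{i,k}+\alpha\gamma\sum\nolimits_jL_{ij}\hat x_{j,k},\label{eq:alg-v}
\end{align}
\end{subequations}
where $g_{i,k}=\nabla f_i(x_{i,k})$. Only $q_{i,k}$ is transmitted, because each agent can update $\sum_jL_{ij}\hat x_{j,k}$ from the messages it receives. An \emph{uncompressed initial round} means starting from $\hat x_{i,-1}=x_{i,0}$ instead. Throughout, the gains satisfy
\begin{align}\label{eq:gains}
\beta\rho_2(L)\ge4\ell,\qquad\gamma^2\rho_2(L)\ge4\ell^2.
\end{align}
Replacing $(f_i,\alpha,\beta,\gamma)$ by $(f_i/\ell,\ell\alpha,\beta/\ell,\gamma/\ell)$ preserves both the iterates and \eqref{eq:gains}. \emph{We therefore take $\ell=1$ from now on}, and explicit constants refer to the rescaled problem.

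\subsection{Oscillator Form}

Let $\bA=\beta L\otimes\bI_d$, $\bB=\gamma^2L\otimes\bI_d$, and $\Lambda=\|\bA\|+\|\bB\|=(\beta+\gamma^2)\rho(L)$. These symmetric matrices satisfy
\begin{align}\label{eq:AB}
\bA\bH=\bB\bH=0,\qquad\bA\succeq4\bE,\qquad\bB\succeq4\bE,\qquad\Lambda\ge8.
\end{align}
Define
\[
\bu_k=\bE\bx_k,\qquad\be_k=\hat\bx_k-\bx_k,\qquad
\bz_k=\bA\bx_k+\gamma\bv_k+\bg_k,\qquad\bh_k=\mathbf{1}_n\otimes\nabla f(\bar x_k).
\]
Here $\bu_k$ is the consensus error, $\be_k$ is the compression error, and $-\bz_k$ is the velocity that $\bx_k$ would have under exact communication. With $\Delta$ denoting the forward difference in $k$, \eqref{eq:alg-x} and \eqref{eq:alg-v} become
\begin{align}\label{eq:osc}
\Delta\bx_k=-\alpha(\bz_k+\bA\be_k),\qquad
\Delta\bz_k=\bA\Delta\bx_k+\alpha\bB(\bu_k+\be_k)+\Delta\bg_k.
\end{align}
This is a discrete oscillator with damping $\bA$ and stiffness $\bB$. Smoothness gives
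\begin{align}\label{eq:lip}
\|\Delta\bg_k\|\le\|\Delta\bx_k\|\le\alpha(\|\bz_k\|+\Lambda\|\be_k\|),\qquad
\|\bH\bz_k-\bh_k\|\le\|\bu_k\|.
\end{align}
For the last bound, \eqref{eq:alg-v} and $\bv_0=0$ imply $\bH\bv_k=0$. Hence $\bH\bz_k-\bh_k$ is the image under $\bH$ of the vector with blocks $\nabla f_i(x_{i,k})-\nabla f_i(\bar x_k)$.

\subsection{Contraction of the Compression Error}

Set $\eta=\omega r\delta\in(0,1]$ and $\xi_k=\max_i\|x_{i,k}-\hat x_{i,k-1}\|_p$. With $a=(x_{i,k}-\hat x_{i,k-1})/s_k$, \eqref{eq:alg-q} gives the convex combination
\[
-e_{i,k}/s_k=(1-\omega r)a+\omega r\big(a-\mathcal{C}(a)/r\big),
\]
which is also used in \cite{wang}. Under Definition~\ref{def:local}, the triangle inequality shows that
\begin{align}\label{eq:cloc}
\xi_k\le Cs_k\quad\Longrightarrow\quad
\max\nolimits_i\|e_{i,k}\|_p\le(1-\eta)Cs_k\quad\text{and}\quad\|\be_k\|\le\sqrt n\,\tilde dCs_k.
\end{align}
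Under Definition~\ref{def:global}, convexity of $\|\cdot\|^2$ and conditioning on the past give
\begin{align}\label{eq:cglob}
\mathbb{E}\|\be_k\|^2\le(1-\eta)\mathbb{E}\|\bx_k-\hat\bx_{k-1}\|^2+nCs_k^2.
\end{align}

\section{Convergence Analysis}\label{sec:conv}

In every statement below, Assumptions~\ref{as:graph}--\ref{as:inf} hold and the iterates are generated by \eqref{eq:alg}, with $\omega\in(0,1/r]$ and gains satisfying \eqref{eq:gains}. We first give an energy inequality that does not involve the compressor. We then establish the local region guarantee and treat the two compressor classes in turn.

\subsection{Lyapunov Function}

Define the energy and the dissipation by
\begin{align*}
V_k&=\tfrac12\|\bz_k-\bu_k\|^2+\tfrac12\|\bu_k\|^2_{\bA+\bB-\bE}+5n\big(f(\bar x_k)-f^*\big),\\
D_k&=\|\bz_k\|^2+\|\bu_k\|^2+\|\bh_k\|^2.
\end{align*}
From \eqref{eq:AB} and $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$,
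\begin{align}\label{eq:V}
\max\big\{\tfrac14\|\bz_k\|^2,\ \|\bu_k\|^2+n(f(\bar x_k)-f^*)\big\}
\le V_k\le\|\bz_k\|^2+\Lambda\|\bu_k\|^2+5n(f(\bar x_k)-f^*).
\end{align}

\begin{lemma}\label{lem:energy}
Let $\psi=26\Lambda^4$ and $\alpha\le1/(16\Lambda^2)$. Then, whatever the value of $\be_k$,
\begin{align}\label{eq:energy}
V_{k+1}\le V_k-\frac\alpha2D_k+\alpha\psi\|\be_k\|^2.
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:energy}.
\end{proof}

\begin{remark}
Since $\bz_0=\bA\bu_0+\bg_0$, the quantity $V_0/n$ is at most a constant depending on $\Lambda$ times
\[
f(\bar x_0)-f^*+\frac1n\sum\nolimits_i\big(\|x_{i,0}-\bar x_0\|^2+\|\nabla f_i(\bar x_0)\|^2\big).
\]
As in \cite{wang}, the notation $\mathcal{O}(\cdot)$ treats such averages of the initial data as constants. It does the same with $\ell$, the gains, the Laplacian eigenvalues, the compressor parameters including $\hat d$, and the tuning constants.
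\end{remark}

\subsection{Local Region Guarantee}

Consider a locally-bounded compressor and suppose that $\xi_k\le Cs_k$. Since $x_{i,k+1}-\hat x_{i,k}=\Delta x_{i,k}-e_{i,k}$, combining \eqref{eq:cloc}, \eqref{eq:lip}, and $\|\bz_k\|\le2\sqrt{V_k}$ yields
\begin{align}\label{eq:input}
\xi_{k+1}\le(1-\eta)Cs_k+\hat d\|\Delta\bx_k\|
\le\big(1-\eta+\alpha\Lambda\hat d\tilde d\sqrt n\big)Cs_k+2\alpha\hat d\sqrt{V_k}.
\end{align}
Thus a bound on the energy controls the next input, while \eqref{eq:energy} shows that admissible inputs control the energy. The next lemma closes this loop. Fix any $\varepsilon\in(0,\eta)$, let
\begin{align}\label{eq:sk}
s_{k+1}^2=(1-\varepsilon)s_k^2+\sigma,
\end{align}
and set $\kappa_0=(\eta-\varepsilon)/(16\Lambda^2\hat d)<1$ and $\kappa_1=4\hat d^2/(\varepsilon C^2)$.

\begin{lemma}\label{lem:local}
Under Definition~\ref{def:local} and \eqref{eq:sk}, let $\xi_0\le Cs_0$. Suppose that, for some $W>0$,
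\begin{align}\label{eq:cond}
\text{\rm(a)}\ \ \sqrt n\,\tilde d\alpha\le\kappa_0,\qquad
\text{\rm(b)}\ \ \sigma\ge\kappa_1Wn\alpha^2,\qquad
\text{\rm(c)}\ \ \frac{V_0}n+\frac{\psi C^2}{\varepsilon}\,\alpha\tilde d^2(s_0^2+T\sigma)\le W.
\end{align}
Then $\xi_k\le Cs_k$ for $0\le k\le T$, and
\[
\mathcal{R}_T\le\frac{2W}{\alpha T},\qquad f(\bar x_T)-f^*\le W.
\]
\end{lemma}

\begin{proof}
By (a), Lemma~\ref{lem:energy} applies and $\alpha\Lambda\hat d\tilde d\sqrt n\le\eta-\varepsilon$. Summing \eqref{eq:sk} gives $\varepsilon\sum_{t<T}s_t^2\le s_0^2+T\sigma$.

Let $k<T$ and assume that $\xi_t\le Cs_t$ for all $t\le k$. For every $m\le k+1$, \eqref{eq:energy}, \eqref{eq:cloc}, and (c) give
\begin{align}\label{eq:budget}
V_m+\frac\alpha2\sum_{t<m}D_t\le V_0+\alpha\psi n\tilde d^2C^2\sum_{t<m}s_t^2\le nW.
\end{align}
In particular $V_k\le nW$, so \eqref{eq:input} gives $\xi_{k+1}\le(1-\varepsilon)Cs_k+2\alpha\hat d\sqrt{nW}$. By convexity of the square and (b),
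\[
\xi_{k+1}^2\le(1-\varepsilon)C^2s_k^2+4\hat d^2Wn\alpha^2/\varepsilon\le C^2s_{k+1}^2.
\]
This completes the induction. Both bounds now follow from \eqref{eq:budget} with $m=T$, because $\sum_{t<T}D_t\ge nT\mathcal{R}_T$ and $V_T\ge n(f(\bar x_T)-f^*)\ge0$.
\end{proof}

\subsection{Locally-Bounded Case}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Under Definition~\ref{def:local}, fix any $c_0,c_2,c_3>0$, $c_1\ge0$, $\varepsilon\in(0,\eta)$, and any positive $s_0\ge\max_i\|x_{i,0}\|_p/C$. Use \eqref{eq:sk} with
\[
\alpha=\frac{c_0}{n^{1/4}\tilde d\sqrt T},\qquad
\sigma=c_1n\alpha^2+c_2\sqrt n\,\alpha,\qquad
T\ge\max\Big\{\kappa_2\sqrt n,\ \frac{c_3\tilde d^2}{\sqrt n}\Big\},
\]
where
\[
W=\frac{V_0}n+\frac{\psi C^2}\varepsilon\Big(\frac{c_0s_0^2}{\sqrt{c_3}}+c_0^2(c_1+c_2)\Big),\qquad
\kappa_2=c_0^2\max\Big\{\frac1{\kappa_0},\frac{\kappa_1W}{c_2}\Big\}^2.
\]
Then
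\[
\mathcal{R}_T\le\frac{2W}{c_0}\,\frac{n^{1/4}\tilde d}{\sqrt T}=\mathcal{O}\Big(\frac{n^{1/4}\tilde d}{\sqrt T}\Big),\qquad
f(\bar x_T)-f^*\le W=\mathcal{O}(1).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}\label{rem:compare}
These are the two conclusions of \cite[Theorem~1]{wang}, and the parameters used there are admissible here.
\begin{enumerate}[label=(\roman*)]
\item \emph{Gains.} The conditions of \cite{wang} include $\beta\rho_2(L)\ge4\gamma$ and $\gamma>\max\{2+2\ell^2,5/\rho_2(L)\}$. They give $\beta\rho_2(L)>16\ell$ and $\gamma^2\rho_2(L)>10\ell^2$, and hence \eqref{eq:gains}.
\item \emph{Stepsize.} The choice $1/(n^{1/4}\tilde d\sqrt T)$ corresponds to $c_0=\ell$ after rescaling.
\item \emph{Scaling sequence.} In \cite{wang}, $\varepsilon=(t+2t^2)/2$ with $t=\omega r(\delta-\delta^2/2)\le1/2$, so $\varepsilon\le t<\eta$. The additive term there is a combination of $n\alpha^2$ and $n\tilde d^2\alpha^3T=c_0^2\sqrt n\,\alpha$ with nonnegative constant coefficients. The second coefficient is positive when $\delta<1$. Taking $\delta<1$ excludes no compressor, since Definition~\ref{def:local} remains true when $\delta$ is decreased.
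\item \emph{Horizon.} The lower bound on $T$ has the same order $\sqrt n+\tilde d^2/\sqrt n$ as in \cite{wang}. Here and below, our numerical constants differ from those in the appendix of \cite{wang}, and we do not claim that they are better.
\end{enumerate}
Since $c_1$ and $c_2$ are arbitrary, Assumption~\ref{as:low} is not needed to choose $s_k$. It only makes the lower bound on $T$ computable, by replacing $f^*$ with $f_{\rm low}$ in $V_0$.
\end{remark}

Lemma~\ref{lem:local} allows $\sigma$ to be as small as a multiple of $n\alpha^2$. This permits a larger stepsize and gives a faster rate.

\begin{theorem}\label{thm:fast}
Under Definition~\ref{def:local} and Assumption~\ref{as:low}, choose constants $W\ge V_0/n+2\psi C^2/\varepsilon$, $c_1\ge\kappa_1W$, and $0<c_0\le c_1^{-1/3}$. Use \eqref{eq:sk} with
\[
\alpha=\frac{c_0}{(n\tilde d^2T)^{1/3}},\qquad\sigma=c_1n\alpha^2,\qquad T\ge(c_0/\kappa_0)^3\sqrt n\,\tilde d.
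\]
Suppose that one of the following holds:
\begin{enumerate}[label=(\roman*)]
\item the initial round is uncompressed, $s_0^2=c_4n\alpha^2$ with $c_4>0$, and $T\ge c_4c_0^3$;
\item all rounds are compressed, $s_0\ge\max_i\|x_{i,0}\|_p/C$, and $T\ge c_0^3s_0^6\tilde d^4/n$.
\end{enumerate}
Then
\[
\mathcal{R}_T\le\frac{2W}{c_0}\,\frac{n^{1/3}\tilde d^{2/3}}{T^{2/3}},\qquad f(\bar x_T)-f^*\le W.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:fast}.
\end{proof}

\begin{remark}
Case (i) recovers \cite[Theorem~2]{wang}. Case (ii) reaches the same rate from arbitrary initial points with no exact message, at the price of an additional lower bound on $T$. The reason is visible in \eqref{eq:budget}. The corresponding step in \cite{wang} bounds each $s_t$ by $s_0$, so the initial scale is counted $T$ times. Summing the sequence counts it only $1/\varepsilon$ times.
\end{remark}

Under Assumption~\ref{as:pl}, $n(f(\bar x_k)-f^*)\le\|\bh_k\|^2/(2\nu)$, so \eqref{eq:V} gives
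\begin{align}\label{eq:pl}
D_k\ge2\mu V_k,\qquad\mu=\frac1{2\Lambda+5/\nu}<\frac12.
\end{align}
This yields the linear rate of \cite[Theorem~3]{wang}.

\begin{theorem}\label{thm:pl}
Under Definition~\ref{def:local} and Assumption~\ref{as:pl}, let $M=\sqrt{2\psi/\mu}$ and $s_k=s_0\lambda^k$, where
\[
\alpha\le\frac{\eta}{2(\Lambda+2M)\hat d\tilde d\sqrt n},\qquad
\max\Big\{\sqrt{1-\tfrac{\alpha\mu}2},\,1-\tfrac\eta2\Big\}\le\lambda<1,\qquad
Cs_0\ge\max\Big\{\xi_0,\frac{\sqrt{V_0/n}}{M\tilde d}\Big\}.
\]
Then $f(\bar x_k)-f^*+\frac1n\sum_i\|x_{i,k}-\bar x_k\|^2\le(M\tilde dCs_0)^2\lambda^{2k}$ for all $k$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:pl}.
\end{proof}

\subsection{Globally-Bounded Case}

For this class there is no local region to maintain. Adding $\|\be_k\|^2$ to the Lyapunov function, as in \cite{wang}, recovers \cite[Theorems~4 and~5]{wang}.

\begin{theorem}\label{thm:global}
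Under Definition~\ref{def:global}, let $\alpha\in(0,\eta/(8\psi)]$ and $s_k=s_0\lambda^k$, with $s_0>0$ and $\lambda\in(0,1)$. Then
\[
\mathbb{E}[\mathcal{R}_T]=\mathcal{O}(1/T),\qquad\mathbb{E}[f(\bar x_T)-f^*]=\mathcal{O}(1).
\]
If Assumption~\ref{as:pl} also holds, then for every $\hat\lambda\in(\max\{1-\alpha\mu/2,\lambda^2\},1)$,
\[
\mathbb{E}\Big[f(\bar x_k)-f^*+\frac1n\sum\nolimits_i\|x_{i,k}-\bar x_k\|^2\Big]=\mathcal{O}(\hat\lambda^k).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:global}.
\end{proof}

\section{Conclusions}\label{sec:concl}

We analyzed the compression algorithm of \cite{wang} in position and velocity coordinates. Its main convergence theorem then reduces to one energy inequality and one induction, and the same inequality gives its other convergence guarantees. The argument also shows that the $\mathcal{O}(1/T^{2/3})$ rate is available with compressed messages alone. It leaves open whether a scaling sequence fixed in advance can achieve $\mathcal{O}(1/T)$ for all locally-bounded compressors.

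\appendices

\section{Proof of Lemma~\ref{lem:energy}}\label{app:energy}

We drop the index $k$ and set $\bw=(\bA+\bB)\bu-\bE\bz+5\bh$. Expand the two squares in $V$, and use the consequence $n\Delta f(\bar x)\le\langle\bh,\Delta\bx\rangle+\frac12\|\bH\Delta\bx\|^2$ of smoothness. This gives
\begin{align}\label{eq:expand}
\Delta V\le\langle\bz-\bu,\Delta\bz\rangle+\langle\bw,\Delta\bx\rangle+Q,
\end{align}
where
\[
Q=\tfrac12\|\Delta\bz-\bE\Delta\bx\|^2+\tfrac12\|\bE\Delta\bx\|^2_{\bA+\bB-\bE}+\tfrac52\|\bH\Delta\bx\|^2
\le\|\Delta\bz\|^2+\Lambda\|\Delta\bx\|^2.
\]

\noindent\textbf{(i) First-order terms.}
By \eqref{eq:osc}, $\Delta\bz=\alpha(\bB\bu-\bA\bz)+\alpha(\bB-\bA^2)\be+\Delta\bg$. Substitute this and $\Delta\bx=-\alpha(\bz+\bA\be)$, and bound $\Delta\bg$ by \eqref{eq:lip}. The two inner products in \eqref{eq:expand} then sum to at most $\alpha S+\alpha K\|\be\|$, where
\begin{align*}
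S&=\langle\bz-\bu,\bB\bu-\bA\bz\rangle-\langle\bw,\bz\rangle+\|\bz-\bu\|\|\bz\|,\\
K&=\big(\|\bB-\bA^2\|+\Lambda\big)\|\bz-\bu\|+\Lambda\|\bw\|.
\end{align*}
In $S$, the term $\langle(\bA+\bB)\bu,\bz\rangle$ occurs once with each sign. Since $\bh=\bH\bh$, what remains is
\[
S=-\|\bz\|^2_{\bA-\bE}-\|\bu\|^2_{\bB}-5\langle\bh,\bH\bz\rangle+\|\bz-\bu\|\|\bz\|.
\]
Squaring the last bound in \eqref{eq:lip} gives $2\langle\bh,\bH\bz\rangle\ge\|\bh\|^2+\|\bH\bz\|^2-\|\bu\|^2$. Together with \eqref{eq:AB} and $\|\bz\|^2=\|\bE\bz\|^2+\|\bH\bz\|^2$, this yields
\[
S\le-3\|\bE\bz\|^2-4\|\bu\|^2-\tfrac52\big(\|\bh\|^2+\|\bH\bz\|^2-\|\bu\|^2\big)+\tfrac32\|\bz\|^2+\tfrac12\|\bu\|^2\le-D.
\]
Next, $\|\bB-\bA^2\|\le\Lambda^2$, $\|\bz-\bu\|\le2\sqrt D$, and $\|\bw\|\le(\Lambda+6)\sqrt D$. As $\Lambda\ge8$,
\[
K\|\be\|\le5\Lambda^2\sqrt D\,\|\be\|\le\tfrac14D+25\Lambda^4\|\be\|^2.
\]

\noindent\textbf{(ii) Second-order terms.}
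Let $N=\sqrt D+\Lambda\|\be\|$. By \eqref{eq:osc} and \eqref{eq:lip}, $\|\Delta\bx\|\le\alpha N$ and $\|\Delta\bz\|\le(\|\bA\|+\|\bB\|+1)\alpha N$. Hence
\[
Q\le\big((\Lambda+1)^2+\Lambda\big)\alpha^2N^2\le4\Lambda^2\alpha^2\big(D+\Lambda^2\|\be\|^2\big)\le\frac\alpha4\big(D+\Lambda^2\|\be\|^2\big),
\]
where the last step uses $\alpha\le1/(16\Lambda^2)$.

Adding (i) and (ii) gives $\Delta V\le-\frac\alpha2D+\alpha(25\Lambda^4+\frac14\Lambda^2)\|\be\|^2$, which implies \eqref{eq:energy}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The choice of $s_0$ gives $\xi_0\le Cs_0$, so it suffices to check \eqref{eq:cond}. Put $\theta=\sqrt n\,\alpha$. From $T\ge\kappa_2\sqrt n$,
\[
\theta\le\sqrt n\,\tilde d\alpha=\frac{c_0n^{1/4}}{\sqrt T}\le\min\Big\{\kappa_0,\frac{c_2}{\kappa_1W}\Big\}.
\]
This gives (a), and also $\sigma\ge c_2\theta\ge\kappa_1W\theta^2$, which is (b). Since $\theta\le1$, we have $\alpha\tilde d^2T\sigma\le(c_1+c_2)\alpha\tilde d^2T\theta=c_0^2(c_1+c_2)$. Finally, $T\ge c_3\tilde d^2/\sqrt n$ gives $\alpha\tilde d^2\le c_0/\sqrt{c_3}$. The last two bounds give (c), and Lemma~\ref{lem:local} applies.\hfill$\square$

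\section{Proof of Theorem~\ref{thm:fast}}\label{app:fast}

In both cases $\xi_0\le Cs_0$. Condition (a) of \eqref{eq:cond} holds because $(\sqrt n\,\tilde d\alpha)^3=c_0^3\sqrt n\,\tilde d/T\le\kappa_0^3$, and (b) holds because $c_1\ge\kappa_1W$. For (c), note that $\alpha\tilde d^2T\sigma=c_1c_0^3\le1$. Moreover, $\alpha\tilde d^2s_0^2$ equals $c_4c_0^3/T$ in case (i) and $(c_0^3s_0^6\tilde d^4/(nT))^{1/3}$ in case (ii), so it is also at most $1$. Lemma~\ref{lem:local} applies.\hfill$\square$

\section{Proof of Theorem~\ref{thm:pl}}\label{app:pl}

Since $M\ge4\Lambda^2$, Lemma~\ref{lem:energy} applies. Following \cite{yi23,wang}, we show by induction that $\xi_k\le Cs_k$ and $V_k\le n(M\tilde dCs_k)^2$. Both hold at $k=0$. If they hold at $k$, then \eqref{eq:energy}, \eqref{eq:pl}, \eqref{eq:cloc}, and $\psi=\mu M^2/2$ give
\[
V_{k+1}\le(1-\alpha\mu)V_k+\alpha\psi n(\tilde dCs_k)^2\le\big(1-\tfrac{\alpha\mu}2\big)n(M\tilde dCs_k)^2\le n(M\tilde dCs_{k+1})^2,
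\]
and \eqref{eq:input} gives
\[
\xi_{k+1}\le\big(1-\eta+\alpha(\Lambda+2M)\hat d\tilde d\sqrt n\big)Cs_k\le\big(1-\tfrac\eta2\big)Cs_k\le Cs_{k+1}.
\]
The theorem follows from the lower bound in \eqref{eq:V}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:global}}\label{app:global}

The bound $\alpha\psi\le\eta/8$ implies $\alpha\le1/(16\Lambda^2)$, $\alpha\Lambda\le\eta/4$, and $\alpha\le\eta/16$. By \eqref{eq:lip} and $\sqrt{1-\eta}\le1-\eta/2$,
\[
\sqrt{1-\eta}\,\|\bx_{k+1}-\hat\bx_k\|\le\big(1-\tfrac\eta2\big)\|\be_k\|+\|\Delta\bx_k\|\le\big(1-\tfrac\eta4\big)\|\be_k\|+\alpha\sqrt{D_k}.
\]
Squaring by convexity, and using \eqref{eq:cglob} and $4\alpha^2/\eta\le\alpha/4$, we obtain
\[
\mathbb{E}\|\be_{k+1}\|^2\le\big(1-\tfrac\eta4\big)\mathbb{E}\|\be_k\|^2+\tfrac\alpha4\mathbb{E}[D_k]+nCs_{k+1}^2.
\]
Let $U_k=\mathbb{E}[V_k+\|\be_k\|^2]$. Adding the expectation of \eqref{eq:energy} and using $\eta/4-\alpha\psi\ge\alpha/4$ gives
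\begin{align}\label{eq:U}
U_{k+1}+\tfrac\alpha4\mathbb{E}\big[D_k+\|\be_k\|^2\big]\le U_k+nCs_{k+1}^2.
\end{align}
By \eqref{eq:cglob}, $U_0\le V_0+\|\bx_0\|^2+nCs_0^2$. Summing \eqref{eq:U} therefore yields
\[
\mathbb{E}[f(\bar x_T)-f^*]+\frac{\alpha T}4\mathbb{E}[\mathcal{R}_T]\le\frac{V_0+\|\bx_0\|^2}n+\frac{Cs_0^2}{1-\lambda^2},
\]
which proves the first claim. Under Assumption~\ref{as:pl}, \eqref{eq:pl} turns \eqref{eq:U} into $U_{k+1}\le(1-\alpha\mu/2)U_k+nCs_0^2\lambda^{2k+2}$. Hence $U_k/n=\mathcal{O}(\hat\lambda^k)$, and \eqref{eq:V} gives the second claim.\hfill$\square$

\end{document}
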